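# A (k+1)-Approximation for Minmax Regret Discrete Optimization with k Interval Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper deals with minmax regret discrete optimization in which the scenario set is a union of $k$ interval scenarios. Kasperski (2008) approximated this problem within $2k$, given an exact algorithm for the deterministic problem. Under the same assumption the ratio is reduced to $k+1$, using $O(k\log(k+1))$ calls to that algorithm. As a general bound the new ratio is best possible: there is a specially constructed, polynomially solvable problem for which ratio $k+1-\varepsilon$ is NP-hard to achieve, for every fixed $k$ and $\varepsilon>0$. It is also shown that, for a polynomially solvable problem, an $\alpha$-approximation algorithm for $k$ deterministic scenarios, with $\alpha>1$, yields an $(\alpha+1)$-approximation algorithm for $k$ interval scenarios. For shortest path and minimum spanning tree this gives ratio $2+\varepsilon$ when $k$ is fixed.

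**Keywords** Discrete optimization, minmax regret, interval scenarios, approximation algorithm

**JEL classification** C61, C79

## 1. Introduction

The costs in an optimization problem can be uncertain for two reasons. The decision maker may not know which of several global events will occur, and even for a known event each cost may be specified only by a range. Kasperski (2008) modeled both effects by letting nature choose the cost vector from a union of $k$ boxes, called *interval scenarios*. The aim is to find a feasible solution of smallest maximal regret. His main theorem states that an optimal solution for the sum of the $k$ midpoint cost vectors is a $2k$-approximation. We are not aware of a better general bound for this model.

Two special cases have been studied extensively. If all intervals are single points, then we have $k$ *deterministic scenarios* and the general ratio is $k$ (see the survey by Aissi et al. 2009). Better ratios are known for particular problems (Aissi et al. 2007, Chassein and Goerigk 2018). If $k=1$, then the midpoint solution is a 2-approximation (Kasperski and Zieliński 2006). For this case Kasperski and Zieliński (2026) recently showed that, under the Unique Games Conjecture, the assignment problem is hard to approximate within any constant below $4/3$. Mastin et al. (2015) proved that the ratios $k$ and $2$ hold even against the best mixed strategy of the decision maker. The bound $2k$ is the product of the ratios for the two special cases.

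In this paper we show that the intervals add one to the ratio instead of doubling it. We construct a $(k+1)$-approximation algorithm which needs only an exact solver for the deterministic problem. This improves on $2k$ for every $k\ge2$, and the guarantee also holds against mixed strategies. For polynomially solvable problems we show, more generally, that any ratio $\alpha>1$ for deterministic scenarios carries over to interval scenarios as $\alpha+1$. Finally, we prove that no constant below $k+1$ can be achieved for all polynomially solvable problems unless P = NP. This lower bound uses an artificial problem, so it does not exclude better ratios for particular network problems.

Section 2 recalls the model. In Section 3 we compare an interval scenario with two deterministic ones. Section 4 contains the algorithms and the lower bound.

## 2. Minmax regret problem with a set of interval scenarios

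We follow the notation of Kasperski (2008). Let $E$ be a finite set and let $\Phi\subseteq2^E$ be a nonempty set of feasible solutions. We identify a subset of $E$ with its characteristic vector. For a nonnegative cost vector $\mathbf c$ and $\mathbf x\in[0,1]^E$, put

$$F(\mathbf x,\mathbf c)=\sum_{e\in E}c_ex_e,\qquad \hat F(\mathbf c)=\min_{Z\in\Phi}F(Z,\mathbf c),\qquad D(\mathbf x,\mathbf c)=F(\mathbf x,\mathbf c)-\hat F(\mathbf c).$$

The *deterministic problem* is to find a solution of cost $\hat F(\mathbf c)$. Solving it once, for nonnegative costs, will be referred to as a *call*.

The interval scenarios are $\tilde{\mathbf c}^j=\times_{e\in E}[\underline c^j_e,\bar c^j_e]$ for $j=1,\dots,k$. Their endpoints are nonnegative integers, since rational data can be scaled. Define

$$D^j(\mathbf x)=\max_{\mathbf c\in\tilde{\mathbf c}^j}D(\mathbf x,\mathbf c),\qquad D(\mathbf x)=\max_{j=1,\dots,k}D^j(\mathbf x).$$

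We study the problem

$$\text{MINMAX REGRET:}\qquad OPT=\min_{X\in\Phi}D(X).$$

For $X\in\Phi$ the maximum in $D^j(X)$ is attained by upper costs on $X$ and lower costs elsewhere, because this choice maximizes $F(X,\mathbf c)-F(Z,\mathbf c)$ for every $Z$. Hence $D^j(X)$ is an integer and can be computed with one call.

If the decision maker draws a random solution with mean $\mathbf x$ and nature does not see the outcome, then the maximal expected regret is $D(\mathbf x)$. The value of the game in mixed strategies is therefore

$$LB=\min_{\mathbf x\in\operatorname{conv}\Phi}D(\mathbf x),$$

and $0\le LB\le OPT$.

ALGORITHM AM of Kasperski (2008) returns an optimal solution under the costs $\sum_j(\underline c^j_e+\bar c^j_e)$. The next example shows that its ratio cannot be lowered by a better analysis.

**Example 1.** Let $k\ge2$, let $K$ be a positive integer and let $\Phi=\{\{e_0\},\{e_1\},\{e_2\}\}$. Element $e_0$ always costs $K$. For $i=1,2$, element $e_i$ has interval $[0,2kK-1]$ in $\tilde{\mathbf c}^i$ and costs $0$ in the other interval scenarios. Under every realization some solution costs $0$, so the three maximal regrets are $K$, $2kK-1$ and $2kK-1$. ALGORITHM AM uses the costs $2kK$, $2kK-1$ and $2kK-1$. It rejects $\{e_0\}$, and its ratio is $2k-1/K$. $\square$

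## 3. Replacing an interval scenario with a deterministic one

We associate two cost vectors with each interval scenario. The first is twice its midpoint,

$$a^j_e=\underline c^j_e+\bar c^j_e.$$

Fix an optimal solution $M_j$ under $\mathbf a^j$ and let $R_j=D^j(M_j)$. The second vector is the realization most favorable to $M_j$,

$$b^j_e=\begin{cases}\underline c^j_e&\text{if }e\in M_j,\\ \bar c^j_e&\text{if }e\notin M_j.\end{cases}$$

For $\mathbf x,\mathbf y\in[0,1]^E$ define

$$g_j(\mathbf x)=\tfrac12D(\mathbf x,\mathbf a^j),\qquad d_j(\mathbf x,\mathbf y)=\tfrac12\sum_{e\in E}(\bar c^j_e-\underline c^j_e)|x_e-y_e|,$$

$$r_j(\mathbf x)=\max_{Z\in\Phi}\,[d_j(\mathbf x,Z)-g_j(Z)].$$

Notice that $g_j\ge0$ on $\Phi$ and $g_j(M_j)=0$, so $r_j\ge0$. Maximizing over each cost separately gives

$$\max_{\mathbf c\in\tilde{\mathbf c}^j}[F(\mathbf x,\mathbf c)-F(Z,\mathbf c)]=g_j(\mathbf x)-g_j(Z)+d_j(\mathbf x,Z).$$

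Taking the maximum over $Z\in\Phi$, we obtain

$$D^j(\mathbf x)=g_j(\mathbf x)+r_j(\mathbf x),\qquad\text{that is,}\qquad D(\mathbf x,\mathbf a^j)+2r_j(\mathbf x)=2D^j(\mathbf x).\tag{1}$$

The triangle inequality for $d_j$ and the definition of $r_j$ imply, for all $\mathbf x,\mathbf y\in[0,1]^E$ and $Z\in\Phi$,

$$r_j(\mathbf x)\le r_j(\mathbf y)+d_j(\mathbf x,\mathbf y),\qquad d_j(\mathbf x,Z)\le r_j(\mathbf x)+g_j(Z).\tag{2}$$

For $\mathbf x\in\Phi$ the following two lemmas are consequences of the inequalities of Kasperski and Zieliński (2006) on which the $2k$ bound rests. We need them for fractional $\mathbf x$ as well.

**Lemma 1.** *For all $X\in\Phi$ and $\mathbf x\in[0,1]^E$,*

$$D^j(X)\le D(X,\mathbf a^j)+2r_j(\mathbf x).$$

*In particular, $R_j\le2r_j(\mathbf x)$.*

*Proof.* By (2), $r_j(X)\le r_j(\mathbf x)+d_j(\mathbf x,X)\le2r_j(\mathbf x)+g_j(X)$. Add $g_j(X)$ to both sides and use (1). The second claim is the case $X=M_j$. $\square$

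**Lemma 2.** *For all $\mathbf x\in[0,1]^E$,*

$$D(\mathbf x,\mathbf b^j)\le D^j(\mathbf x)\le D(\mathbf x,\mathbf b^j)+R_j.$$

*Proof.* We have

$$F(\mathbf x,\mathbf b^j)-F(M_j,\mathbf b^j)=g_j(\mathbf x)+d_j(\mathbf x,M_j),$$

because an element $e\in M_j$ contributes $\underline c^j_e(x_e-1)$ to both sides and an element $e\notin M_j$ contributes $\bar c^j_ex_e$. The right-hand side is nonnegative on $\Phi$. So $M_j$ is optimal under $\mathbf b^j$ and the left-hand side equals $D(\mathbf x,\mathbf b^j)$. Since $g_j(M_j)=0$ and $r_j(M_j)=R_j$, inequalities (2) give

$$d_j(\mathbf x,M_j)\le r_j(\mathbf x)\le d_j(\mathbf x,M_j)+R_j.$$

It remains to add $g_j(\mathbf x)$ and use (1). $\square$

## 4. Approximating the minmax regret problem

The two vectors are useful in opposite situations. If $R_j$ is small, then by Lemma 2 the regret under $\mathbf b^j$ is close to $D^j$. If $R_j$ is large, then by (1) and Lemma 1 every good solution has small regret under $\mathbf a^j$. Our algorithms choose between the two vectors separately for each interval scenario.

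### 4.1 An approximation algorithm

Number the interval scenarios so that $R_1\le\dots\le R_k$, and put $R_0=0$ and $R_{k+1}=\infty$. For $t=0,\dots,k$, let $Y_t$ be an optimal solution under the nonnegative cost vector

$$\mathbf b^1+\dots+\mathbf b^t+\mathbf a^{t+1}+\dots+\mathbf a^k.\tag{3}$$

The case $t=0$ is ALGORITHM AM. We would like to use an index $t$ with $R_t\le LB\le R_{t+1}$. ALGORITHM SPLIT, shown in Figure 1, finds an index with the same guarantee without computing $LB$.

**Figure 1.** A $(k+1)$-approximation algorithm

> ALGORITHM SPLIT
>
> **Require:** $(E,\Phi)$ and interval scenarios $\tilde{\mathbf c}^1,\dots,\tilde{\mathbf c}^k$
>
> **Ensure:** A solution $Y\in\Phi$
>
> 1. Compute $\mathbf a^j$, $M_j$, $R_j$ and $\mathbf b^j$ for $j=1,\dots,k$
> 2. Renumber the scenarios so that $R_1\le\dots\le R_k$
> 3. $l\leftarrow-1$, $u\leftarrow k$; compute $Y_k$
> 4. **while** $u-l>1$ **do**
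> 5. $\quad t\leftarrow\lfloor(l+u)/2\rfloor$; compute $Y_t$ and $D(Y_t)$
> 6. $\quad$ **if** $D(Y_t)\le(k+1)R_{t+1}$ **then** $u\leftarrow t$ **else** $l\leftarrow t$
> 7. **end while**
> 8. Output $Y=Y_u$

**Lemma 3.** *If $t\in\{0,\dots,k\}$ and $LB\le R_{t+1}$, then*

$$D(Y_t)\le k\cdot LB+\max\{LB,R_t\}.$$

*Proof.* Choose $\mathbf x^*\in\operatorname{conv}\Phi$ with $D(\mathbf x^*)=LB$. Write $\mathbf c^j=\mathbf b^j$ for $j\le t$ and $\mathbf c^j=\mathbf a^j$ for $j>t$. We first show that

$$D(\mathbf x^*,\mathbf c^j)\le LB,\qquad j=1,\dots,k.\tag{4}$$

For $j\le t$ this follows from Lemma 2. For $j>t$ we have $R_j\ge LB$, so (1) and Lemma 1 give

$$D(\mathbf x^*,\mathbf a^j)=2D^j(\mathbf x^*)-2r_j(\mathbf x^*)\le2LB-R_j\le LB.$$

Solution $Y_t$ minimizes the cost (3) over $\Phi$, and hence over $\operatorname{conv}\Phi$. Therefore

$$\sum_{i=1}^kD(Y_t,\mathbf c^i)\le\sum_{i=1}^kD(\mathbf x^*,\mathbf c^i).$$

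All terms on the left are nonnegative. Applying (4) to the terms with $i\ne j$ on the right, we get for every $j$

$$D(Y_t,\mathbf c^j)\le(k-1)LB+D(\mathbf x^*,\mathbf c^j).\tag{5}$$

If $j\le t$, then Lemma 2, (5) and (4) imply

$$D^j(Y_t)\le D(Y_t,\mathbf b^j)+R_j\le k\cdot LB+R_t.$$

If $j>t$, then Lemma 1, (5) and (1) imply

$$\begin{aligned}D^j(Y_t)&\le D(Y_t,\mathbf a^j)+2r_j(\mathbf x^*)\\&\le(k-1)LB+D(\mathbf x^*,\mathbf a^j)+2r_j(\mathbf x^*)\\&=(k-1)LB+2D^j(\mathbf x^*)\le(k+1)LB.\qquad\square\end{aligned}$$

**Theorem 1.** *ALGORITHM SPLIT makes at most $2k+1+(k+1)\lceil\log_2(k+1)\rceil$ calls, and its output $Y$ satisfies*

$$D(Y)\le(k+1)LB\le(k+1)OPT.$$

*Proof.* Lines 1–3 use $2k+1$ calls. The loop is executed at most $\lceil\log_2(k+1)\rceil$ times, each time with $0\le t\le k-1$ and with $k+1$ calls.

At termination $l=u-1$. We claim that $R_u\le LB$. This is clear if $u=0$. If $u>0$, then the test in line 6 failed for $t=u-1$, so $D(Y_{u-1})>(k+1)R_u$. If $LB\le R_u$ held, Lemma 3 would give $D(Y_{u-1})\le(k+1)R_u$, a contradiction. This proves the claim.

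If $LB\le R_{u+1}$, then Lemma 3 and the claim yield $D(Y_u)\le(k+1)LB$. Otherwise $u<k$, so the test succeeded for $t=u$, and $D(Y_u)\le(k+1)R_{u+1}<(k+1)LB$. $\square$

For a polynomially solvable deterministic problem the running time is thus polynomial, also when $k$ is a part of the input.

### 4.2 A reduction to deterministic scenarios

For some problems $k$ deterministic scenarios can be handled with a ratio much better than $k$. We now extend such results to interval scenarios. The ratio $\alpha$ below is a rational number, computable in polynomial time, which may depend on $k$ and $(E,\Phi)$ but not on the costs.

**Theorem 2.** *Suppose that the deterministic problem is polynomially solvable and that its MINMAX REGRET version with $k$ deterministic scenarios has a polynomial time $\alpha$-approximation algorithm, where $\alpha>1$. Then the version with $k$ interval scenarios has a polynomial time $(\alpha+1)$-approximation algorithm.*

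*Proof.* Let $\beta_j=\min\{r_j(\mathbf x):\mathbf x\in[0,1]^E\}\ge0$. This is the value of the program

$$\min\rho\quad\text{subject to}\quad\rho\ge d_j(\mathbf x,Z)-g_j(Z)\ \ (Z\in\Phi),\qquad\mathbf x\in[0,1]^E.$$

The constraints are linear, since $|x_e-z_e|=x_e+z_e-2x_ez_e$ for $z_e\in\{0,1\}$. The same identity shows that, for fixed $\mathbf x\in[0,1]^E$, the right-hand side is largest when $Z$ is optimal under the nonnegative costs $\underline c^j_e+x_e(\bar c^j_e-\underline c^j_e)$. So the separation problem takes one call. A linear program whose constraints have polynomial encoding length and can be separated in polynomial time is solvable exactly in polynomial time (Grötschel et al. 1988). Hence we can compute all $\beta_j$.

Lemma 1, applied at a minimizer of $r_j$, and equality (1) give for all $X\in\Phi$

$$R_j\le2\beta_j,\qquad D^j(X)\le D(X,\mathbf a^j)+2\beta_j\le2D^j(X).\tag{6}$$

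In particular, $\beta_j\le OPT$. For an integer $\lambda\ge\max_j\beta_j$ define $k$ deterministic scenarios

$$\mathbf c^j=\begin{cases}\mathbf b^j&\text{if }2\beta_j\le\lambda,\\ \mu_j\mathbf a^j&\text{if }2\beta_j>\lambda,\end{cases}\qquad\text{where }\mu_j=\frac{\alpha\lambda}{(\alpha+1)\lambda-2\beta_j}.$$

In the second case $\lambda\ge\beta_j>0$, so the denominator is at least $(\alpha-1)\lambda>0$. Let $Y(\lambda)$ be the output of the $\alpha$-approximation algorithm for these scenarios. We claim that

$$\lambda\ge OPT\quad\text{implies}\quad D(Y(\lambda))\le(\alpha+1)\lambda.\tag{7}$$

Let $X^*\in\Phi$ satisfy $D(X^*)=OPT\le\lambda$. If $2\beta_j\le\lambda$, then $D(X^*,\mathbf c^j)\le\lambda$ by Lemma 2. If $2\beta_j>\lambda$, then (6) gives $D(X^*,\mathbf c^j)\le2\mu_j(\lambda-\beta_j)\le\lambda$, where the last inequality holds because

$$(\alpha+1)\lambda-2\beta_j-2\alpha(\lambda-\beta_j)=(\alpha-1)(2\beta_j-\lambda)>0.$$

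Consequently, $D(Y(\lambda),\mathbf c^j)\le\alpha\lambda$ for all $j$. In the first case Lemma 2 and (6) give $D^j(Y(\lambda))\le\alpha\lambda+2\beta_j\le(\alpha+1)\lambda$. In the second case (6) gives $D^j(Y(\lambda))\le\alpha\lambda/\mu_j+2\beta_j=(\alpha+1)\lambda$. This proves (7).

Call an integer $\lambda$ *accepted* if $\lambda\ge\max_j\beta_j$ and $D(Y(\lambda))\le(\alpha+1)\lambda$. This can be tested in polynomial time. The integer $-1$ is not accepted. By (7) every integer $\lambda\ge OPT$ is accepted, including $\max_j\sum_e\bar c^j_e$. Bisection, keeping a rejected lower end and an accepted upper end, finds in polynomial time an accepted $\lambda$ for which $\lambda-1$ is rejected. Then $\lambda-1<OPT$. Since $OPT$ is an integer, $\lambda\le OPT$ and $D(Y(\lambda))\le(\alpha+1)OPT$. $\square$

We apply Theorem 2 to two known results on minmax regret with deterministic scenarios. For fixed $k$, shortest path and minimum spanning tree admit fully polynomial time approximation schemes (Aissi et al. 2007). For unbounded $k$ and fixed $\varepsilon>0$, these two problems and minimum selecting items are approximable within $\varepsilon k$ in polynomial time (Chassein and Goerigk 2018). We use the latter result for $\varepsilon k\ge2$.

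**Corollary 1.** *For every fixed $\varepsilon>0$, MINMAX REGRET with $k$ interval scenarios is approximable in polynomial time*

*(i) within $2+\varepsilon$ for shortest path and minimum spanning tree, if $k$ is fixed;*

*(ii) within $\varepsilon k+1$ for shortest path, minimum spanning tree and minimum selecting items, if $k\ge2/\varepsilon$ is a part of the input.*

### 4.3 A matching lower bound

We now construct a polynomially solvable problem in which every solution of small maximal regret encodes a satisfying assignment of a formula. The idea of hiding a solution in a list decodable code is borrowed from Dobzinski and Vondrák (2012), who used it for submodular maximization. The decoding argument in Lemma 4 is due to Sudan (1997). Lower bounds for robust optimization algorithms which access the deterministic problem only through calls were studied earlier by Buchheim (2020).

An instance of CODED SELECTION consists of a Boolean formula $\varphi$ with $v\ge1$ variables, an integer $q\ge3$ written in unary, and nonnegative costs on the following set $E$. Put $s=4q^2v$ and $T=qs$. Let $p$ be the smallest prime greater than $T$, so $p\le2T$, and identify the field $\mathbb F_p$ with $\{0,\dots,p-1\}$. Define the *blocks*

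$$B_i=\{(i-1)s+1,\dots,is\}\times\mathbb F_p,\qquad i=1,\dots,q.$$

Let $B$ be their union and let $E=B\cup\{f\}$, where $f$ is an extra element. For $\sigma\in\{0,1\}^v$ let $\pi_\sigma(U)=\sum_{h=1}^v\sigma_hU^{h-1}\in\mathbb F_p[U]$ and

$$X_\sigma=\{f\}\cup\{(u,\pi_\sigma(u)):u=1,\dots,T\}.$$

Each $X_\sigma$ has exactly $s$ elements in every block. These sets are distinct, because $v\le T$. There are three kinds of feasible solutions:

(i) *ordinary* solutions $\{f\}\cup S$, where $S\subseteq B$, $|S|=T$ and $|S\cap B_i|\ge T-s$ for some $i$;

(ii) *auxiliary* solutions $Z_i=B\setminus B_i$, for $i=1,\dots,q$;

(iii) *coded* solutions $X_\sigma$, where $\sigma$ satisfies $\varphi$.

Let $\Phi_0$ be the set of ordinary and auxiliary solutions. It depends only on $v$ and $q$.

**Lemma 4.** *Given $v$, $q$ and $\mathbf c$, one can compute in polynomial time a cheapest solution $X\in\Phi_0$ and a list $L\subseteq\{0,1\}^v$ with $|L|\le2q^2$, such that $F(X_\sigma,\mathbf c)\ge F(X,\mathbf c)$ for all $\sigma\notin L$. In consequence, CODED SELECTION is polynomially solvable.*

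*Proof.* For a fixed $i$, a cheapest ordinary solution consists of $f$, the $T-s$ cheapest elements of $B_i$, and the $s$ cheapest remaining elements of $B$. Comparing these $q$ solutions and the $q$ auxiliary ones gives $X$.

Sort $B$ by nondecreasing cost. Let $A$ be the shortest initial segment which contains $T$ elements of one block, say $B_i$. No block has more than $T$ elements in $A$, so $|A|\le qT=q^2s$.

Suppose that $h=|X_\sigma\cap A|\le s$. The set $(A\cap B_i)\setminus X_\sigma$ has at least $T-h$ elements. Use $T-h$ of them to replace the elements of $X_\sigma$ lying in $B\setminus A$. The cost does not increase, and the result is an ordinary solution because $T-h\ge T-s$. So it is enough to list all $\sigma$ with $|X_\sigma\cap A|>s$.

By Gaussian elimination, find a nonzero polynomial $Q(U,W)$ over $\mathbb F_p$ which vanishes on $A$ and has degree at most $s/2$ in $U$ and at most $2q^2$ in $W$. It exists because the number of coefficients is $(s/2+1)(2q^2+1)>|A|$. If $|X_\sigma\cap A|>s$, then $Q(U,\pi_\sigma(U))$ has more than $s$ roots and degree at most $s/2+2q^2(v-1)<s$. It is thus the zero polynomial, and $W-\pi_\sigma(U)$ is an irreducible factor of $Q$.

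There are at most $2q^2$ factors of this form. A bivariate polynomial over $\mathbb F_p$ can be factored deterministically in time polynomial in its degree and $p$ (von zur Gathen and Kaltofen 1985, Lenstra 1985), so we can read $L$ from the factors of $Q$.

To solve CODED SELECTION, compare $X$ with the sets $X_\sigma$ for those $\sigma\in L$ which satisfy $\varphi$. $\square$

We now define the interval scenarios. Let $q=kN$ for an integer $N\ge3$, so that $T=kNs$. Divide the blocks into $k$ groups of $N$ blocks, and let $G_j$ be the union of the $j$-th group. In $\tilde{\mathbf c}^j$ the cost interval of $e$ is

$$\begin{cases}[0,1]&\text{if }e\in G_j,\\ [0,0]&\text{if }e\in B\setminus G_j,\\ [Ns,Ns]&\text{if }e=f.\end{cases}$$

**Lemma 5.** *Let $\Phi$ consist of $\Phi_0$ and an arbitrary collection of sets $X_\sigma$. Then*

*(a) $D(X)\ge((k+1)N-1)s$ for every $X\in\Phi_0$;*

*(b) $D(\mathbf x)\le(N+1)s$ for every $\mathbf x\in[0,1]^E$ with $x_f=1$ and $\sum_{e\in B_i}x_e=s$ for all $i$. In particular, this holds for every $X_\sigma$.*

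*Proof.* (a) For a block $B_i$, consider the realization with cost $1$ on $B_i$, cost $0$ on $B\setminus B_i$ and cost $Ns$ on $f$. It belongs to the interval scenario $\tilde{\mathbf c}^j$ for which $B_i\subseteq G_j$, and under it $Z_i$ costs $0$. An ordinary solution with at least $T-s$ elements in $B_i$ costs at least $Ns+T-s=((k+1)N-1)s$. An auxiliary solution other than $Z_i$ costs $sp\ge2T\ge(k+1)Ns$. Every member of $\Phi_0$ falls under one of these cases for a suitable $i$.

(b) Let $\mathbf c\in\tilde{\mathbf c}^j$ and $Z\in\Phi$. If $f\in Z$, then the cost of $f$ cancels and

$$F(\mathbf x,\mathbf c)-F(Z,\mathbf c)\le\sum_{e\in G_j}x_e=Ns.$$

Otherwise $Z=Z_i$ for some $i$. Each $e\in B\setminus B_i$ then contributes $c_e(x_e-1)\le0$ to the difference, so

$$F(\mathbf x,\mathbf c)-F(Z,\mathbf c)\le Ns+\sum_{e\in B_i}x_e=(N+1)s.\qquad\square$$

**Theorem 3.** *Fix $k\ge1$ and $\varepsilon\in(0,1)$, and consider MINMAX REGRET with $k$ interval scenarios.*

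*(i) For the polynomially solvable problem CODED SELECTION, there is no polynomial time $(k+1-\varepsilon)$-approximation algorithm unless P = NP.*

*(ii) Suppose that a randomized algorithm accesses $\Phi$ only through calls to an arbitrary exact solver, and on every instance returns a $(k+1-\varepsilon)$-approximate solution with probability at least $1/2$. Then it needs $2^{\Omega(\sqrt n)}$ calls in the worst case on instances with $|E|\le n$.*

*(iii) There is an instance with $OPT>(k+1-\varepsilon)LB$.*

*Proof.* Choose a constant $N\ge3$ with $(k+2)/(N+1)<\varepsilon$. Then

$$\frac{(k+1)N-1}{N+1}=k+1-\frac{k+2}{N+1}>k+1-\varepsilon.\tag{8}$$

By Lemma 5 and (8), if $\Phi$ contains some $X_\sigma$, then no member of $\Phi_0$ is a $(k+1-\varepsilon)$-approximate solution.

(i) Given $\varphi$, we build the instance in polynomial time and run the approximation algorithm. If $\varphi$ is satisfiable, the output lies outside $\Phi_0$. If it is not, then $\Phi=\Phi_0$. Membership in $\Phi_0$ is easy to test, so this decides satisfiability.

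(ii) Choose $\sigma\in\{0,1\}^v$ uniformly at random and let $\Phi=\Phi_0\cup\{X_\sigma\}$. The set $E$ and the intervals do not depend on $\sigma$, and the algorithm succeeds only by returning $X_\sigma$. Let the solver answer each call with the solution $X$ of Lemma 4, unless $X_\sigma$ is strictly cheaper.

Suppose that the algorithm makes at most $m$ calls. Fix its random choices and consider its run on $\Phi_0$. The lists $L$ of the cost vectors used in this run contain at most $2q^2m$ vectors in total. For any other $\sigma$, the run on $\Phi$ is the same and has the same output, which belongs to $\Phi_0$. Hence the success probability is at most $2q^2m/2^v$, and $m\ge2^v/(4q^2)$. The claim follows because $q$ is constant and $|E|=Tp+1=\Theta(v^2)$.

(iii) Take $\Phi=\Phi_0$. For each $i$ choose an ordinary solution with $T$ elements in $B_i$. The average of these $q$ solutions satisfies the assumptions of Lemma 5(b), so $LB\le(N+1)s$. Now use Lemma 5(a) and (8). $\square$

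Theorems 1 and 3(iii) also determine how much the decision maker can gain by randomizing. For each $k$, the smallest constant $\gamma$ such that $OPT\le\gamma\cdot LB$ on all instances is exactly $k+1$.

## 5. Conclusions

Given an exact solver for the deterministic problem, minmax regret with $k$ interval scenarios can be approximated within $k+1$ instead of $2k$. The improvement comes from representing each interval scenario either by its midpoint or by the realization most favorable to its midpoint solution. Unless P = NP, no smaller constant is valid for all polynomially solvable problems. For a particular polynomially solvable problem, a ratio $\alpha>1$ for deterministic scenarios extends to interval scenarios with an additive loss of one.

The exact ratios for classical problems, such as minimum $s$–$t$ cut, are not determined here. Our results concern the worst case only, and a computational comparison of ALGORITHM SPLIT with ALGORITHM AM remains to be made.

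## References

Aissi, H., Bazgan, C. and Vanderpooten, D. (2007). Approximation of Min-max and Min-max Regret Versions of Some Combinatorial Optimization Problems. *European Journal of Operational Research*, 179(2), 281–290.

Aissi, H., Bazgan, C. and Vanderpooten, D. (2009). Min-max and Min-max Regret Versions of Combinatorial Optimization Problems: A Survey. *European Journal of Operational Research*, 197(2), 427–438.

Buchheim, C. (2020). A Note on the Nonexistence of Oracle-polynomial Algorithms for Robust Combinatorial Optimization. *Discrete Applied Mathematics*, 285, 591–593.

Chassein, A. and Goerigk, M. (2018). On Scenario Aggregation to Approximate Robust Combinatorial Optimization Problems. *Optimization Letters*, 12, 1523–1533. arXiv:1611.09754.

Dobzinski, S. and Vondrák, J. (2012). From Query Complexity to Computational Complexity. *Proceedings of the 44th ACM Symposium on Theory of Computing*, 1107–1116.

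von zur Gathen, J. and Kaltofen, E. (1985). Factorization of Multivariate Polynomials over Finite Fields. *Mathematics of Computation*, 45, 251–261.

Grötschel, M., Lovász, L. and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Berlin, Springer-Verlag.

Kasperski, A. (2008). Making Robust Decisions in Discrete Optimization Problems as a Game against Nature. *AUCO Czech Economic Review*, 2(3), 237–250.

Kasperski, A. and Zieliński, P. (2006). An Approximation Algorithm for Interval Data Minmax Regret Combinatorial Optimization Problems. *Information Processing Letters*, 97(5), 177–180.

Kasperski, A. and Zieliński, P. (2026). Inapproximability of Minmax Regret Optimization Problems with Interval Costs. arXiv:2612.24935.

Lenstra, A. K. (1985). Factoring Multivariate Polynomials over Finite Fields. *Journal of Computer and System Sciences*, 30, 235–248.

Mastin, A., Jaillet, P. and Chin, S. (2015). Randomized Minmax Regret for Combinatorial Optimization under Uncertainty. *Proceedings of the 26th International Symposium on Algorithms and Computation*. arXiv:1401.7043.

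Sudan, M. (1997). Decoding of Reed Solomon Codes beyond the Error-correction Bound. *Journal of Complexity*, 13(1), 180–193.
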